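# How scalable is the multi-block alternating direction method? Tight worst-case iteration bounds for noisy consensus from a zero start

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-block alternating direction method (ADM) of Ling, Tao, Yin and Yuan has been observed in simulations to scale well with the network size. This article determines its worst-case scalability. We consider well-conditioned least-squares problems with noisy measurements on bounded-degree networks of dimension $D$, and count the iterations after which the mean-square error per agent stays below $\varepsilon$. With the prescribed zero initialization and the best constant parameters, the worst case over networks of all sizes is $\Theta(\varepsilon^{-p})$, where $p=\min\{2/D,\,1/D+1/4\}$. In two dimensions the exponent is $3/4$, whereas time-varying gossip attains $1/2$. From dimension four on, the method has the same exponent as simple gossip. The lower bound already holds for average consensus and covers the standard two-block ADM. It is caused by slow spatial variation of the node degrees. A regular network with equally many agents and links needs only $\Theta(\varepsilon^{-1/D}\sqrt{\log(1/\varepsilon)})$ iterations. If every agent starts from its own least-squares estimate, this smaller count suffices on the whole class of networks.

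## Introduction

In a wireless sensor network, every iteration of a decentralized algorithm costs each agent a transmission. It is therefore important to know whether the number of iterations can be kept independent of the number of agents. For a prescribed accuracy and noisy data this is plausible, because an agent can obtain a good estimate from a bounded region around it.

This article studies the question for the *decentralized consensus optimization* problem

$$\min_x\ \sum_{i=1}^L f_i(x),\qquad f_i(x)=\tfrac12\|A_ix-b_i\|^2, \tag{1}$$

where $x\in\mathbb R^N$ and $f_i$ is known only to agent $i$. The algorithm is the multi-block ADM with parallel splitting (MB-ADM) of Ling et al. [1]. It has two parameters, $\mu$ and $\beta$, and contains the standard two-block ADM (TB-ADM) [2,3] as the case $\mu=2\beta$. From simulations with 50 and 200 agents, the authors of [1] concluded that the average degree matters more than the network size, and they based their estimate of the communication cost on this observation.

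### Related study

Linear convergence rates of decentralized ADMs are given in [1,3-9]. They describe the slowest mode of the iteration. On grid-like networks, the iteration counts that they provide grow with $L$. Teixeira et al. [8] obtain explicit optimal parameters by scaling the penalties so that they are proportional to the local Hessians. The effect studied here arises when this proportionality fails.

The closest work on size-independent guarantees is that of Berthier, Bach and Gaillard [10], whose statistical viewpoint we adopt. For averaging in dimension $D$, they show that the variance of simple gossip decays with exponent $D/2$. Their iteration with time-varying Jacobi coefficients reaches exponent $D$, as does the average over all data that can reach an agent. In iteration counts, these exponents correspond to $\varepsilon^{-2/D}$ and $\varepsilon^{-1/D}$. Their analysis treats polynomials in one symmetric matrix. On an irregular network an ADM is not of this form, since its degree matrix and Laplacian do not commute. We know of no earlier tight size-independent bounds for decentralized ADMs.

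Our proofs use three existing ideas. The first is that a damped wave behaves like a diffusion at large times [11]. The second is the theory of eigenvalues of definite type for quadratic matrix polynomials [12]. The third is the energy identity for leapfrog schemes. The stability condition in Lemma 2 is an instance of the known $4/3$ step-size bound for primal-dual methods [13].

### Our contribution

We bound the error of MB-ADM on an arbitrary connected network, for well-conditioned local problems and parameters satisfying a step-size condition. The bound contains a bias term that decays only polynomially until the spectral gap takes effect. We then construct networks on which no choice of constant $\mu$ and $\beta$ can make both this bias and the noise small quickly. Together, the two results give the exact worst-case exponent $p$ for the zero start on bounded-degree networks of dimension $D$.

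We also show how far the method can be improved. Starting from the local estimates removes the bias term. With suitable parameters, the iteration count is then within a factor $\sqrt{\log(1/\varepsilon)}$ of $\varepsilon^{-1/D}$. Such a start is customary in gossip algorithms; what is new is the guarantee and the polynomial separation from the zero start.

### Paper organization

Section 2 states the model and the algorithm. Section 3 presents the bounds, and Section 4 translates them into communication costs. Section 5 concludes the article. All proofs are in Appendix 1.

## Problem formulation and the multi-block ADM

### Problem formulation

The measurements are $b_i=A_ix_0+\eta_i$. The stacked noise vector $\eta$ has mean zero and identity covariance. We assume that, for some $\Lambda\ge1$,

$$\Lambda^{-1}I\preceq A_i^TA_i\preceq\Lambda I\qquad\text{for all } i. \tag{2}$$

*Average consensus* is the case $N=1$, $A_i=1$. Let $x^*$ solve (1), and let $x^{(i)}(t)$ be the local copy of agent $i$ at time $t$. Define

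$$\operatorname{err}(t)=\frac1L\sum_{i=1}^L\mathbb E\|x^{(i)}(t)-x^*\|^2 .$$

The *iteration count* $T(\varepsilon)$ is the least $T$ such that $\operatorname{err}(t)\le\varepsilon$ for all $t\ge T$. It is infinite if there is no such $T$.

The network is a connected undirected graph with neighbor sets $\mathcal N_i$. Its Laplacian $\Delta$ has eigenvalues $0=\sigma_0<\sigma_1\le\dots\le\sigma_{L-1}$. For an integer $D\ge1$, the class $\mathcal G(D,\Lambda)$ of *networks of dimension $D$* is defined by

$$|\mathcal N_i|\le\Lambda\quad\text{for all } i,\qquad \sigma_k\ge\Lambda^{-1}(k/L)^{2/D}\quad\text{for all } k. \tag{3}$$

For large enough $\Lambda$, it contains all $D$-dimensional grids and tori with equal sides. Adding links preserves membership as long as the degree bound holds.

### The multi-block ADM

Fix $\mu,\beta>0$ and set $\lambda_i(0)=0$. At time $t$, agent $i$ performs the following steps [1].

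**Step 1:** $q_i(t+1)=\lambda_i(t)+\beta\sum_{j\in\mathcal N_i}\big(x^{(i)}(t)-x^{(j)}(t)\big)$.

**Step 2:** $x^{(i)}(t+1)=\arg\min_x\ f_i(x)+2q_i(t+1)^Tx+\mu|\mathcal N_i|\,\|x-x^{(i)}(t)\|^2$.

**Step 3:** $\lambda_i(t+1)=\lambda_i(t)+\beta\sum_{j\in\mathcal N_i}\big(x^{(i)}(t+1)-x^{(j)}(t+1)\big)$.

The *zero start* $x^{(i)}(0)=0$ is the one prescribed in [1], and we use it unless stated otherwise. The *local start* is $x^{(i)}(0)=\arg\min f_i$.

Stack the local copies into $x(t)$ and the vectors $A_i^Tb_i$ into $g$. Put

$$H=\operatorname{diag}(A_i^TA_i),\qquad P=2\mu\operatorname{diag}(|\mathcal N_i|)\otimes I_N,\qquad K=2\beta\Delta\otimes I_N .$$

With $y(t)=\sum_{s=1}^t x(s)$, the algorithm is

$$(H+P)x(t+1)-Px(t)+K\big(y(t)+x(t)\big)=g,\qquad t\ge0. \tag{4}$$

Subtracting consecutive equations gives

$$Q_2x(t+1)-Q_1x(t)+Q_0x(t-1)=0, \tag{5}$$

where $Q_2=H+P$, $Q_1=H+2P-2K$ and $Q_0=P-K$. The associated matrix polynomial is

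$$Q(z)=z^2Q_2-zQ_1+Q_0=z(z-1)H+(z-1)^2P+(2z-1)K .$$

## Iteration complexity analysis

### An error bound on general networks

**Proposition 1. (error bound)** *Let the network be connected, let (2) hold, and suppose that $K\preceq P+H/2$. Put $m=2\mu\max_i|\mathcal N_i|$ and $\gamma=1/(16(1+\Lambda m))$. For all $t\ge1$,*

$$\operatorname{err}(t)\le C\left[\frac NL\sum_{k=1}^{L-1}e^{-2\beta\sigma_kt/\Lambda}+(1+m)^4e^{-\gamma t}\big(N+\|x_0\|^2\big)+\frac{m^2}{t^2}e^{-\beta\sigma_1t/\Lambda}\|x_0\|^2\right], \tag{6}$$

*where $C$ depends only on $\Lambda$. The third term can be omitted for the local start. It can also be omitted for average consensus on a regular network.*

The condition on $K$ always holds for TB-ADM, because $\Delta\preceq2\operatorname{diag}(|\mathcal N_i|)$.

**Remark 1.** The first term of (6) is the noise that has not yet been averaged out, and the second is a transient. The third has the following origin. From the zero start, agents of high degree approach $x_0$ more slowly than agents of low degree. The multipliers accumulate this disagreement and release it only by diffusion. Increasing both parameters speeds up the averaging, but it also enlarges the stored disagreement.

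### The exact worst-case exponent

From now on, $\|x_0\|\le1$. The positive constants $c$, $C$ and $\varepsilon_0$ depend only on $D$, $\Lambda$ and $N$, and $0<\varepsilon\le\varepsilon_0$. In lower bounds, $\Lambda$ is at least a constant depending on $D$.

**Proposition 2. (worst-case iteration count for the zero start)** *Let $p=\min\{2/D,\ 1/D+1/4\}$.*

**Property 1.** *There are $\mu,\beta$, depending only on $\varepsilon$, $D$ and $\Lambda$, such that $T(\varepsilon)\le C\varepsilon^{-p}$ on every network in $\mathcal G(D,\Lambda)$ and every problem satisfying (2). For $D\le4$, one can take $\mu=2\beta$.*

**Property 2.** *For each $\varepsilon$, there are arbitrarily large networks in $\mathcal G(D,\Lambda)$ on which average consensus with $x_0=1$ has*

$$T(\varepsilon)\ge c\,\varepsilon^{-p}\qquad\text{for all }\mu,\beta>0 .$$

**Remark 2.** For $D=1,2,3$, the exponents are $5/4$, $3/4$ and $7/12$. For $D\ge4$, the exponent is $2/D$, that of simple gossip. The parameters in Property 2 may be tuned with full knowledge of the network. For $D=2$, the networks are tori with additional short links, and every degree is 4 or 8. Folding the torus places the agents in a square with links of bounded length.

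### Regular networks and the local start

**Proposition 3. (two ways to remove the bias)**

**Property 1.** *For each network constructed in Proposition 2, there is a regular network in $\mathcal G(D,\Lambda)$ with equally many agents and links on which average consensus with $x_0=1$ and the zero start has*

$$\inf_{\mu,\beta>0}T(\varepsilon)=\Theta\big(\varepsilon^{-1/D}\sqrt{\log(1/\varepsilon)}\big).$$

**Property 2.** *With the local start and $\mu=2\beta=\varepsilon^{-1/D}/\sqrt{\log(1/\varepsilon)}$, every network in $\mathcal G(D,\Lambda)$ and every problem satisfying (2) has*

$$T(\varepsilon)\le C\varepsilon^{-1/D}\sqrt{\log(1/\varepsilon)} .$$

**Remark 3.** On a large torus, $t$ iterations bring an agent information from only $O(t^D)$ measurements. With Gaussian noise and unknown $x_0$, any algorithm therefore needs order $\varepsilon^{-1/D}$ iterations (compare [10]). Property 2 comes within the square root of a logarithm of this limit, with constant parameters and unequal local Hessians.

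### Networks of a given size

The networks in Proposition 2 depend on $\varepsilon$. At the price of logarithmic factors, one network serves for all accuracies. We state this for two dimensions.

**Proposition 4. (dependence on the network size)** *Let $D=2$, and use the zero start. On every network in $\mathcal G(2,\Lambda)$ with $L$ agents, and for every problem satisfying (2),*

$$\inf_{\mu,\beta>0}T(\varepsilon)\le C\min\big\{\varepsilon^{-3/4},\ \sqrt L\log(L/\varepsilon)\big\}.$$

*Conversely, if $L$ is a sufficiently large power of 4, there is one such network on which average consensus with $x_0=1$ has*

$$\inf_{\mu,\beta>0}T(\varepsilon)\ge\frac{c\,\varepsilon^{-3/4}}{\log^2(1/\varepsilon)}\qquad\text{for all } L^{-2/3}\le\varepsilon\le\varepsilon_0 .$$

At $\varepsilon=L^{-2/3}$, the method thus needs about as many iterations as the diameter $\Theta(\sqrt L)$, although averaging $L^{2/3}$ nearby measurements would give this accuracy.

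## Communication cost

Each agent broadcasts $N$ numbers per iteration, so its cost is about $NT(\varepsilon)$. Table 1 lists the costs in two dimensions.

**Table 1 Numbers broadcast per agent with tuned parameters, for fixed $N$ and $\Lambda$**

| Start | Networks | Cost |
|---|---|---|
| Zero | Worst case in $\mathcal G(2,\Lambda)$ | $\Theta(\varepsilon^{-3/4})$ |
| Zero | Regular networks of Proposition 3 (average consensus) | $\Theta(\varepsilon^{-1/2}\sqrt{\log(1/\varepsilon)})$ |
| Local | All of $\mathcal G(2,\Lambda)$ | $O(\varepsilon^{-1/2}\sqrt{\log(1/\varepsilon)})$ |

All three entries are independent of $L$, which gives a rigorous form to the scalability observed in [1]. However, the first two are realized by networks of the same size and the same average degree, namely 6. These two quantities therefore do not determine even the exponent of the cost.

## Conclusion

For well-conditioned least squares on bounded-degree networks of dimension $D$, the tuned MB-ADM with the zero start has worst-case iteration count $\Theta(\varepsilon^{-\min\{2/D,\,1/D+1/4\}})$. For $D\le4$, the second parameter does not improve this order over TB-ADM. The local start improves it polynomially in every dimension.

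The lower bound concerns constant parameters and the degree-proportional proximal term of [1]. It does not apply to reweighted or time-varying variants. We have not determined the exponent for uniformly random deployments, nor treated Gaussian measurement matrices, which do not satisfy (2) uniformly in $L$.

## Appendix 1

We write $|v|_B^2=v^TBv$ for any symmetric $B$, definite or not. The values of $c$ and $C$ may change from line to line.

### Two identities

**Lemma 1.** *Let $w(t)$ solve a recurrence of the form (5), with arbitrary real symmetric coefficients.*

*(a) The energy $E(t)=\frac14|w(t+1)+w(t)|^2_{Q(1)}+\frac14|w(t+1)-w(t)|^2_{Q(-1)}$ satisfies*

$$E(t-1)-E(t)=\tfrac12|w(t+1)-w(t-1)|^2_{Q_2-Q_0}.$$

*(b) If $Q(z)v=0$, then $\psi(t)=v^T\big[Q_2w(t+1)+(zQ_2-Q_1)w(t)\big]$ satisfies $\psi(t)=z\psi(t-1)$.*

*Proof.* Write $w=w(t)$ and $w_\pm=w(t\pm1)$. The recurrence is

$$\tfrac14Q(1)(w_++2w+w_-)+\tfrac14Q(-1)(w_+-2w+w_-)+\tfrac12(Q_2-Q_0)(w_+-w_-)=0 .$$

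The inner product with $w_+-w_-$ gives (a). For (b), the recurrence gives $\psi(t)=v^T(zQ_2w-Q_0w_-)$. Now substitute $-v^TQ_0=z\,v^T(zQ_2-Q_1)$. ∎

For MB-ADM, $Q(1)=K$, $Q(-1)=2H+4P-3K$ and $Q_2-Q_0=H+K$.

### Proof of Proposition 1

In this proof, constants depend only on $\Lambda$. Note that $\gamma\le1/16$ and $\gamma Q_2\preceq H/16$.

*Step 1: The slow modes.* For $0\le s\le\gamma$, put

$$B(s)=Q(1-s)=K-s(H+2K)+s^2Q_2 .$$

Since $B'(s)\prec0$, each ordered eigenvalue of $B(s)$ is strictly decreasing and vanishes at most once. List the zeros as

$$0=s_1=\dots=s_N<s_{N+1}\le\dots\le s_r\le\gamma,$$

and put $z_j=1-s_j$. We have $B(s)\succeq K/2-s\Lambda I$. Hence $s_j$ is at least the $j$th smallest eigenvalue of $K$ divided by $2\Lambda$. The positive eigenvalues of $K$ are the numbers $2\beta\sigma_k$, $k\ge1$, each repeated $N$ times.

In each kernel $\ker B(s_j)$, choose a basis that is orthonormal for $-B'(s_j)$. Call the resulting vectors $v_1,\dots,v_r$. For $s_i\ne s_j$, we have $v_i^T(B(s_i)-B(s_j))v_j=0$. Therefore, for all $i$ and $j$,

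$$v_i^T\big[H+2K-(s_i+s_j)Q_2\big]v_j=\delta_{ij}. \tag{7}$$

Let $V=[v_1,\dots,v_r]$, $S=\operatorname{diag}(s_j)$, $\Gamma=V^T(H+2K)V$ and $\Xi=V^TQ_2V$. Equation (7) says that $\Gamma=I+S\Xi+\Xi S$. Since $0\preceq\gamma\Xi\preceq\Gamma/16$, it follows that $\|\Gamma\|\le1+\|\Gamma\|/8$. Thus $\|V\|\le C$. The equations $B(s_j)v_j=0$ give

$$KV=(HV-Q_2VS)S(I-2S)^{-1},$$

so $\|KV\|\le C$ as well.

*Step 2: The other eigenvalues.* The eigenvalues of the transition matrix of (5) are the zeros of $\det Q(z)$. For $z>1$, we have $Q(z)\succ0$. For real $z\le-3/4$, the hypothesis on $K$ gives

$$Q(z)\succeq(z^2-\tfrac12)H+z^2P\succ0 .$$

If $z$ is not real and $Q(z)v=0$ with $v\neq0$, then $z$ and $\bar z$ are the roots of the real quadratic $v^*Q(\cdot)v$. Hence

$$|z|^2=\frac{v^*Q_0v}{v^*Q_2v}\le1-16\gamma .$$

Every eigenvalue outside $[1-\gamma,1]$ therefore has modulus less than $\theta=1-\gamma$.

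*Step 3: Decomposition of the iterates.* Let $\alpha_j$ be the value $\psi(0)$ in Lemma 1(b) for the solution $x(t)$ and the pair $(z_j,v_j)$. Equation (4) at $t=0$ gives $Q_2x(1)=g+Q_0x(0)$, so

$$\alpha_j=v_j^T\big[g+(K-s_jQ_2)x(0)\big].$$

Here $x(0)=0$ or $x(0)=H^{-1}g$. By Step 1, the linear map from $g$ to $(\alpha_j)_j$ has norm at most $C$ for both starts. Write

$$x(t)=\sum_{j=1}^r\alpha_jz_j^tv_j+\delta(t). \tag{8}$$

By (7), the functionals of Lemma 1(b) are biorthogonal to the solutions $z_j^tv_j$. So $\delta$ lies in their common kernel. This kernel is invariant. It contains no eigenvector with eigenvalue in $[1-\gamma,1]$, because such an eigenvector is a combination of the slow modes. Step 2 now gives $w(t):=\theta^{-t}\delta(t)\to0$.

The sequence $w$ solves (5) with coefficients $\theta^2Q_2$, $\theta Q_1$ and $Q_0$. These have norms at most $C(1+m)$, and $\theta^2Q_2-Q_0\succeq H/2$. Its energy tends to zero, so Lemma 1(a) gives

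$$\sum_{t\ge1}\|w(t+1)-w(t-1)\|^2\le C(1+m)\big(\|\delta(0)\|+\|\delta(1)\|\big)^2 .$$

For both starts, $\|\delta(0)\|+\|\delta(1)\|\le C(1+m)\|g\|$. By the Cauchy–Schwarz inequality,

$$\|\delta(t)\|\le C(1+m)^{3/2}\sqrt{t+1}\,\theta^t\|g\|\le C(1+m)^2e^{-\gamma t/2}\|g\| .$$

Since $\mathbb E\|g\|^2\le CL(N+\|x_0\|^2)$, this gives the second term of (6).

*Step 4: Noise and bias.* The vectors $v_1,\dots,v_N$ form an $H$-orthonormal basis of the consensus space, and $\alpha_j=v_j^Tg$ for $j\le N$. The first $N$ terms of (8) therefore sum to $\mathbf 1\otimes x^*$.

Write $g=HX+\zeta$, where $X=\mathbf 1\otimes x_0$ and $\zeta$ has mean zero and covariance $H$. The noise $\zeta$ contributes at most

$$C\sum_{j>N}z_j^{2t}\le CN\sum_{k=1}^{L-1}e^{-2\beta\sigma_kt/\Lambda}$$

to the expected squared norm of the remaining slow terms. This gives the first term of (6).

It remains to consider the data $g=HX$. With the local start, $x(t)=X$ for all $t$, so there is no contribution. With the zero start, $\alpha_j=v_j^THX$. Since $KX=0$, the equation $v_j^TB(s_j)X=0$ gives, for $j>N$,

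$$(1-s_j)\,v_j^THX=s_j\,v_j^TPX. \tag{9}$$

The contribution to the squared norm is thus at most

$$C\max_{j>N}\big(s_je^{-s_jt}\big)^2\,\|PX\|^2\le C\,\frac{m^2}{t^2}\,e^{-\beta\sigma_1t/\Lambda}L\|x_0\|^2 .$$

For average consensus on a regular network, $P=mH$ and $(1+m)s_j<1$. In that case (9) forces $\alpha_j=0$ for $j>N$. ∎

### Construction of the networks

In the lower bounds we consider average consensus with $x_0=1$ and the zero start. Constants depend only on $D$.

Let $n\ge8$ be even. The base network is the torus $\mathbb Z_n^D$ if $D\ge2$, and $\mathbb Z_n\times\mathbb Z_7$ if $D=1$. Its degree is $d_0=\max\{2D,4\}$. *Layer* $u$ consists of the agents whose first coordinate is $u$.

Choose a set of distinct integer wavelengths $\ell\ge3$ dividing $n$, and amplitudes $a_\ell>0$ with $\sum_\ell a_\ell\le4$. For $u=1,\dots,n$, define

$$h(u)=\frac12+\frac18\sum_\ell a_\ell\cos\frac{2\pi u}{\ell},\qquad \bar h(u)=\sum_{v=1}^uh(v),\qquad \chi(u)=\lfloor\bar h(u)\rfloor-\lfloor\bar h(u-1)\rfloor ,$$

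with $\bar h(0)=0$. Since $0\le h\le1$, we have $\chi(u)\in\{0,1\}$. Since $\bar h(n)=n/2$, exactly half of the layers have $\chi(u)=1$.

The *striped network* is obtained by linking, in each layer with $\chi(u)=1$, the agents that differ only in the second coordinate and by $\pm2$ or $\pm3$. The degree in layer $u$ is $d_0+4\chi(u)$. Its *regular counterpart* instead has the links of length 2 in every layer. It has degree $d_0+2$ and the same number of links.

For both networks, $\Delta_{\rm torus}\preceq\Delta\preceq14\Delta_{\rm torus}$. Indeed, by the Cauchy–Schwarz inequality, the links of length $k$ contribute at most $k^2\Delta_{\rm torus}$. The eigenvalues of the torus are sums of terms $4\sin^2(\pi k/n)$, with $n$ replaced by 7 in the short coordinate when $D=1$. Counting them shows that both networks satisfy (3) for large enough $\Lambda$, and that

$$\#\{k\ge1:\sigma_k\le\sigma\}\ge cL\sigma^{D/2}-1\qquad(0<\sigma\le1). \tag{10}$$

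For a chosen wavelength $\ell$, let $\phi_\ell$ be the unit vector equal to $\sqrt{2/L}\cos(2\pi u/\ell)$ on layer $u$. The added links stay inside layers, so

$$K\phi_\ell=\xi_\ell\phi_\ell,\qquad \xi_\ell=8\beta\sin^2(\pi/\ell).$$

Orthogonality gives $\sum_uh(u)\cos(2\pi u/\ell)=na_\ell/16$. The partial sums of $h-\chi$ lie in $[0,1)$ and vanish at $u=n$. Summation by parts therefore shows that replacing $h$ by $\chi$ changes this sum by at most $2\pi n/\ell$. On the striped network, it follows that

$$\phi_\ell^TP\mathbf 1\ge c\,\mu a_\ell\sqrt L\qquad\text{whenever }\ell a_\ell\ge64\pi. \tag{11}$$

### Restrictions on the parameters

Write $x(t)=G_tb$, $J=\mathbf 1\mathbf 1^T/L$ and $e(t)=G_t\mathbf 1-\mathbf 1$. Then

$$L\cdot\operatorname{err}(t)=\|e(t)\|^2+\|G_t-J\|_F^2 . \tag{12}$$

Put $w(t)=\sum_{s=1}^te(s)$ for $t\ge0$. Since $K\mathbf 1=0$, equation (4) gives

$$e(t+1)+P\big(e(t+1)-e(t)\big)=-K\big(w(t)+e(t)\big),\qquad e(0)=-\mathbf 1. \tag{13}$$

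In the next two lemmas, $\varepsilon$ is sufficiently small, $L\ge1/\varepsilon$, and $T=T(\varepsilon)$ is finite. Note that $T\ge1$, and that both terms on the right of (12) are at most $\varepsilon L$ for $t\ge T$.

**Lemma 2.** *On a striped network or its regular counterpart:*

*(a) $Q(-1)\succeq0$ and $\beta\le(1+4\mu)/3$;*

*(b) $\sum_{t\ge0}\|e(t+1)+e(t)\|^2\le C(1+\mu)L$;*

*(c) $\mu\le CT$;*

*(d) $\beta T\ge c\,\varepsilon^{-2/D}$.*

*Proof.* (a) The matrix $Q(z)$ is positive definite for large negative $z$. If $Q(-1)\not\succeq0$, then $Q(z)v=0$ for some $z<-1$ and some real $v\ne0$. For the data $b=v$, Lemma 1(b) gives $\psi(t)=z^t\|v\|^2$. Thus $G_t$ is unbounded, which contradicts (12). The bound on $\beta$ follows from the diagonal of $Q(-1)=2I+4P-3K$. In particular, the energy in Lemma 1(a) is nonnegative.

(b) Set $w(-1)=\mathbf 1$. By (13), $w$ solves (5) for $t\ge0$, with initial energ$E(-1)=L/2+\mathbf 1^TP\mathbf 1$. Sum Lemma 1(a), using $Q_2-Q_0\succeq I$ and $w(t+1)-w(t-1)=e(t+1)+e(t)$.

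(c) Multiply (13) by $\mathbf 1^T$ and sum over $0\le t<T$:

$$\mathbf 1^Tw(T)+\mathbf 1^TPe(T)=-\mathbf 1^TP\mathbf 1 .$$

The right side has modulus at least $8\mu L$. The second term on the left has modulus at most $C\mu L\sqrt\varepsilon$. Moreover,

$$2w(T)=\sum_{t=0}^{T-1}\big(e(t)+e(t+1)\big)+e(T)-e(0),$$

so (b) gives $\|w(T)\|\le C\sqrt{T(1+\mu)L}$. For small $\varepsilon$, we obtain $\mu\le C\sqrt{T(1+\mu)}$, which implies (c).

(d) Let $\phi$ be a unit eigenvector of $K$ with eigenvalue $0<\xi\le1/(4T)$, and take the data $b=\phi$. Set $y(-1)=y(0)=0$. By (4), the sequence $y(t)-\phi/\xi$ solves (5) for $t\ge0$, with initial energy $1/\xi$. Hence $\sum_{t\ge0}\|x(t+1)+x(t)\|^2\le2/\xi$, and so

$$\|y(t)-x(t)/2\|\le\sqrt{T/\xi}\qquad(t\le2T).$$

Average (4) over $T\le t<2T$ and take the inner product with $\phi$. The terms containing $P$ telescope. Using (c), we obtain

$$1\le\sqrt{\xi T}+\frac CT\sum_{t=T}^{2T}\|G_t\phi\|+C\big(\|G_T\phi\|+\|G_{2T}\phi\|\big).$$

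The first term is at most $1/2$. Subtract it, square, and sum over an orthonormal basis of all such eigenvectors. They satisfy $J\phi=0$, so (12) bounds their number by $C\varepsilon L$. By (10),

$$cL\min\{1,1/(8\beta T)\}^{D/2}\le C\varepsilon L+1 .$$

Since $\varepsilon L\ge1$ and $\varepsilon$ is small, (d) follows. ∎

### A lower bound on the bias

**Lemma 3.** *There is a constant $c_0>0$ with the following property. On a striped network, suppose that $\mu\ge1$ and that a chosen wavelength satisfies $\ell a_\ell\ge64\pi$ and $\xi_\ell T\le c_0a_\ell$. Then*

$$\xi_\ell\,\mu\,a_\ell\le C\sqrt\varepsilon .$$

*Proof.* Drop the subscript $\ell$. Take $c_0\le1/16$, so that $\xi T\le1/4$. Define

$$Y(t)=\phi^T\big(w(t)+Pe(t)\big).$$

By (11), $|Y(0)|\ge c\mu a\sqrt L$. Equation (13) gives

$$Y(t+1)=(1-\xi)Y(t)+\xi\,\phi^T(P-I)e(t). \tag{14}$$

Consequently,

$$Y(t)=(1-\xi)^tY(0)+\xi\,\phi^T(P-I)U(t),\qquad U(t)=\sum_{s=0}^{t-1}(1-\xi)^{t-1-s}e(s).$$

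To apply Lemma 2(b), use the identity

$$(2-\xi)U(t)=\sum_{s=0}^{t-1}(1-\xi)^{t-1-s}\big(e(s)+e(s+1)\big)-e(t)+(1-\xi)^te(0).$$

For $T\le t\le2T$, parts (b) and (c) of Lemma 2 now give $\|U(t)\|\le C\sqrt{T\mu L}\le CT\sqrt L$. The second term in the formula for $Y(t)$ therefore has modulus at most $Cc_0\mu a\sqrt L$. This is at most $|Y(0)|/4$ when $c_0$ is small. Since $(1-\xi)^t\ge1/2$, the numbers $Y(t)$ with $T\le t\le2T$ all have the sign of $Y(0)$ and modulus at least $|Y(0)|/4$.

On the other hand, $\|e(t)\|\le\sqrt{\varepsilon L}$ on this interval. The definition of $Y$ gives

$$|Y(2T)-Y(T)|\le C(T+\mu)\sqrt{\varepsilon L}.$$

Summing (14) over $T\le t<2T$ thus yields

$$\tfrac14\,\xi T\,|Y(0)|\le C(T+\mu+\xi T\mu)\sqrt{\varepsilon L}\le CT\sqrt{\varepsilon L}.$$

The lower bound on $|Y(0)|$ completes the proof. ∎

### Proof of Proposition 2

*Property 1.* By (3) and comparison with an integral,

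$$\frac1L\sum_{k=1}^{L-1}e^{-2\beta\sigma_kt/\Lambda}\le\int_0^\infty e^{-2\beta t\,v^{2/D}/\Lambda^2}\,dv\le C(\beta t)^{-D/2}. \tag{15}$$

For $D\le4$, take $\mu=2\beta=\varepsilon^{1/4-1/D}$. For $D>4$, take $\mu=\varepsilon^{1/2-2/D}$ and $\beta=1/(8\Lambda^2)$, so that $K\preceq H/2$. Proposition 1 applies in both cases. For $t\ge C_1\varepsilon^{-p}$, we have

$$\beta t\ge cC_1\varepsilon^{-2/D},\qquad m/t\le C\sqrt\varepsilon/C_1,\qquad \gamma t\ge cC_1\varepsilon^{-\min\{1/2,\,2/D\}} .$$

Also $1+m\le C/\varepsilon$. For a large constant $C_1$, the right side of (6) is therefore at most $\varepsilon$.

*Property 2.* Let $\ell_0=\lceil\varepsilon^{-1/D}\rceil$, and let $i_*$ be the least integer with $2^{i_*}\ge\varepsilon^{-1/2}$. Use the wavelengths and amplitudes

$$\ell=2^i\ell_0,\qquad a_\ell=2^{-i/2},\qquad 0\le i\le i_* .$$

Take $n$ to be any multiple of $2^{i_*+1}\ell_0$. The amplitudes sum to less than 4. For small $\varepsilon$, we have $L\ge1/\varepsilon$ and $\ell a_\ell\ge64\pi$.

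Fix $\mu,\beta>0$, and assume that $T=T(\varepsilon)$ is finite. If $\mu<1$, parts (a) and (d) of Lemma 2 give $T\ge c\varepsilon^{-2/D}$, which suffices. We may therefore assume that $\mu\ge1$, so that $\beta\le2\mu$. We may also assume that $T\le\ell_0\varepsilon^{-1/4}$, since otherwise there is nothing to prove.

Put $R=\beta T/\ell_0^2$. Parts (c) and (d) of Lemma 2 give

$$c\le R\le C\varepsilon^{-1/2}.$$

For a large constant $C_1$, choose $i\ge0$ with $C_1R^{2/3}\le2^i<2C_1R^{2/3}$. Then $2^i\le CC_1\varepsilon^{-1/3}$, so $i\le i_*$ for small $\varepsilon$. For $\ell=2^i\ell_0$, the quantity $\xi_\ell T$ lies between two constant multiples of $R4^{-i}$. Hence

$$\xi_\ell T/a_\ell\le CR\,2^{-3i/2}\le CC_1^{-3/2}\le c_0,$$

once $C_1$ is fixed large enough. Lemma 3 now gives $(\mu/T)R^{-2/3}\le C\sqrt\varepsilon$. Since $\mu T\ge R\ell_0^2/2$, we conclude that

$$T^2=\frac T\mu\cdot\mu T\ge c\,\varepsilon^{-1/2}R^{1/3}\ell_0^2\ge c\,\varepsilon^{-1/2-2/D}. \qquad ∎$$

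### Proof of Proposition 3

Take $\mu=2\beta=\varepsilon^{-1/D}/\sqrt{\log(1/\varepsilon)}$. For $t\ge C_1\varepsilon^{-1/D}\sqrt{\log(1/\varepsilon)}$, we have

$$\beta t\ge\tfrac12C_1\varepsilon^{-2/D},\qquad \gamma t\ge cC_1\log(1/\varepsilon),\qquad 1+m\le C/\varepsilon .$$

In both properties, the third term of (6) is absent. Equations (6) and (15), with $C_1$ large, prove both upper bounds.

For the lower bound in Property 1, use the regular counterpart and arbitrary $\mu,\beta>0$. There $e(t)=-(m/(1+m))^t\mathbf 1$, so (12) forces $T\ge\frac m2\log(1/\varepsilon)$. If $\mu\ge1$, then $m\ge\beta$ by Lemma 2(a), and Lemma 2(d) gives

$$T^2\ge\tfrac12\beta T\log(1/\varepsilon)\ge c\,\varepsilon^{-2/D}\log(1/\varepsilon).$$

If $\mu<1$, Lemma 2 gives the stronger bound $T\ge c\varepsilon^{-2/D}$. ∎

### Proof of Proposition 4

The first upper bound is Proposition 2. For the second, take $\mu=2\beta=\sqrt L$. Since $\sigma_1\ge1/(\Lambda L)$, the right side of (6) is at most $CL^2e^{-ct/\sqrt L}$.

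For the lower bound, let $n=\sqrt L$. Use the wavelengths $\ell=2^i$ with $4\le\ell\le n$, and the amplitudes $a_\ell=i^{-2}$. This network does not depend on $\varepsilon$. Put $\nu=\log(1/\varepsilon)$. As in the proof of Proposition 2, we may assume that $\mu\ge1$ and $T\le\varepsilon^{-3/4}/\nu^2$. Lemma 2 then gives $c/\varepsilon\le\beta T\le CT^2$.

Let $\ell$ be the least power of two that is at least $C_1\nu\sqrt{\beta T}$. For fixed $C_1$ and small $\varepsilon$,

$$\varepsilon^{-1/2}\le\ell\le\varepsilon^{-3/4}\le n .$$

Thus $\ell$ is a chosen wavelength, $a_\ell\ge c/\nu^2$ with $c$ independent of $C_1$, and $\ell a_\ell\ge64\pi$. The quantity $\xi_\ell T$ lies between two constant multiples of $(C_1\nu)^{-2}$. For large $C_1$, Lemma 3 therefore applies and gives $\mu/T\le C\nu^4\sqrt\varepsilon$. Finally, $\mu T\ge\beta T/2\ge c/\varepsilon$, so

$$T^2=\frac T\mu\cdot\mu T\ge c\,\varepsilon^{-3/2}\nu^{-4}. \qquad ∎$$

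## References

1. Q Ling, M Tao, W Yin, X Yuan, A multi-block alternating direction method with parallel splitting for decentralized consensus optimization. *EURASIP J. Wirel. Commun. Netw.* **2012**, 338 (2012)
2. G Mateos, J Bazerque, G Giannakis, Distributed sparse linear regression. *IEEE Trans. Signal Process.* **58**, 5262–5276 (2010)
3. W Shi, Q Ling, K Yuan, G Wu, W Yin, On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Trans. Signal Process.* **62**, 1750–1761 (2014)
4. F Iutzeler, P Bianchi, P Ciblat, W Hachem, Explicit convergence rate of a distributed alternating direction method of multipliers. arXiv:1312.1085
5. A Makhdoumi, A Ozdaglar, Convergence rate of distributed ADMM over networks. arXiv:1601.00194
6. M Ma, B Li, G Giannakis, Tight linear convergence rate of ADMM for decentralized optimization. arXiv:1905.10456
7. T Erseghe, D Zennaro, E Dall'Anese, L Vangelista, Fast consensus by the alternating direction multipliers method. *IEEE Trans. Signal Process.* **59**, 5523–5537 (2011)
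8. A Teixeira, E Ghadimi, I Shames, H Sandberg, M Johansson, Optimal scaling of the ADMM algorithm for distributed quadratic programming. arXiv:1303.6680
9. G França, J Bento, Distributed optimization, averaging via ADMM, and network topology. arXiv:2009.02604
10. R Berthier, F Bach, P Gaillard, Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM J. Math. Data Sci.* **2**, 24–47 (2020)
11. A Matsumura, On the asymptotic behavior of solutions of semi-linear wave equations. *Publ. Res. Inst. Math. Sci.* **12**, 169–189 (1976)
12. A Markus, *Introduction to the Spectral Theory of Polynomial Operator Pencils*. (American Mathematical Society, Providence, 1988)
13. Z Li, M Yan, New convergence analysis of a primal-dual algorithm with large stepsizes. *Adv. Comput. Math.* **47**, 9 (2021)
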